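# Whole-Sequence Convergence of Interior Proximal-Like Algorithms for Convex Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior proximal-like algorithms of Pan and Chen [*SIAM J. Optim.*, 19 (2008), pp. 883–910]. Assume that the problem is solvable and strictly feasible, the constraint matrix has full column rank, the proximal parameters are nonsummable, and the weighted errors are summable. Then the iterates are known to be bounded and to have optimal accumulation points. Under the same assumptions, we prove that the whole sequence converges for every problem if and only if the cone has at most one factor of dimension at least three or the kernel has finite slope at zero. On any product of second-order cones, the sequence converges whenever its distances to the solution set are square summable. For the entropy kernel, the exponent two cannot be raised. For kernels with infinite slope at zero and strictly complementary linear programs over these cones, sufficiently large parameters and weighted errors of order $\exp(-\sqrt k)$ give the rate $O(\exp(-c\sqrt k))$. An example shows that the order $\sqrt k$ is exact. The square-summability criterion extends to all symmetric cones when the second derivative of the kernel is a Stieltjes function.

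**Key words.** proximal method, distance-like function, second-order cone, convergence of iterates, rate of convergence

**AMS subject classifications.** 65K05, 90C25, 90C30

## 1. Introduction

This paper concerns the convex second-order cone program

$$\min\ f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K, \tag{1}$$

where $f:\mathbb R^m\to(-\infty,+\infty]$ is closed, proper and convex, $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, and

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N},\qquad \mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge|x_2|\}.$$

A second-order cone (SOC) of dimension at most two is polyhedral. We call the other factors *curved*.

Entropy-like proximal methods for nonnegativity constraints go back to Eggermont [10]. Iusem, Svaiter and Teboulle [13] proved convergence of the iterates, and Iusem and Teboulle [14] obtained a linear rate for linear programs. Auslender and Haddou [1] treated general polyhedra. Pan and Chen [16] carried Eggermont's method over to (1) in the form

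$$\zeta^k=\operatorname*{argmin}_\zeta\ \{f(\zeta)+\mu_k^{-1}D(A\zeta+b,\,A\zeta^{k-1}+b)\}. \tag{2}$$

Here $D$ is a Bregman distance built from a scalar kernel $\phi$ in a class $\Phi$, and the new iterate is the point at which the kernel is linearized. They allow an error $\epsilon_k$ in step $k$. Their main result on the iterates [16, Proposition 5.2(b)] assumes solvability, strict feasibility, full column rank of $A$, $\sum\mu_k=\infty$ and $\sum\mu_k\epsilon_k<\infty$. It concludes that $\{\zeta^k\}$ is bounded and that its accumulation points are solutions. Convergence rates and the passage to symmetric cones are posed there as open questions.

Results on accumulation points are also available for related methods on semidefinite and symmetric cones [8, 2, 7]. In [17], Pan and Chen obtained convergence of the whole sequence for a class of regularized distances, and further results for linear objectives by means of central paths. More recently, Chen, Fan and So [6] proved convergence of the iterates for separable kernels and subanalytic objectives, with the opposite order of the arguments. Modrzyk, Bretin and Maxim [15] used the order in (2), and proved descent and, for Poisson problems, rates for the objective values.

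The obstacle for (2) is that $x^k\to z$ need not imply $D(x^k,z)\to0$ on a curved cone. Pauwels [18] showed that, among compact domains of continuous Legendre kernels, this implication characterizes polytopes. Does the sequence nevertheless converge? Under the assumptions of [16, Proposition 5.2(b)], we prove the following.

1. The sequence converges for every problem if and only if $\mathcal K$ has at most one curved factor or $\phi'(0+)>-\infty$ (Theorems 5.1 and 6.1). In particular, it always converges when $\mathcal K=\mathcal K^n$, the case in which [16] is written. It can diverge on $\mathcal K^3\times\mathcal K^3$, even with exact steps.

2. For every $\mathcal K$ and every $\phi\in\Phi$, the sequence converges if its distances to the solution set are square summable (Theorem 5.1). For the entropy kernel, no larger exponent suffices (Theorem 6.1). Consequently, each problem admits lower bounds on $\mu_k$ that force convergence. Geometric parameters, as used in the computations of [16], suffice for all semialgebraic $f$ (Corollary 5.1).

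3. Suppose that $\phi'(0+)=-\infty$ and that a growth condition holds, which covers linear objectives with strict complementarity. If the $\mu_k$ exceed a threshold and $\mu_k\epsilon_k=O(\exp(-\sqrt k))$, then values and iterates converge at the rate $O(\exp(-c\sqrt k))$ (Theorem 5.2). This order is attained on $\mathcal K^3$ with constant parameters (Example 6.1), so the linear rate of [14] does not extend to curved cones.

The case $\phi'(0+)>-\infty$ follows from the classical argument and is included for completeness. The other statements are, to our knowledge, new. The main tool is an approximate Fejér inequality for the *shifted* distance $D(x+\tau e,z)$, where $e$ is the Jordan identity. The shift appears only in the analysis, and the algorithm is unchanged.

Section 2 collects facts about SOCs. Sections 3 and 4 treat the distance and its shifts. Section 5 contains the convergence theorems, and section 6 shows that they are sharp. Section 7 concludes, and Appendix A treats symmetric cones.

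We write $|\cdot|$ for the Euclidean norm, $\operatorname{ri}$ for the relative interior, and $x\succeq y$ for $x-y\in\mathcal K$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Preliminaries

The facts in this section can be found in [11, 12]. Appending a zero row to $A$ and $b$ turns a factor $\mathcal K^1$ into $\mathcal K^2$ without changing the algorithm, so we assume $n_\nu\ge2$ for all $\nu$. On $\mathbb R^n$ we use the trace inner product and its norm,

$$\langle x,y\rangle=2x^Ty,\qquad\|x\|^2=\langle x,x\rangle.$$

The identity $e$ equals $(1,0,\dots,0)$ in each block, and $\operatorname{tr}x=\langle e,x\rangle$.

A block $(x_1,x_2)$ has the eigenvalues $x_1\mp|x_2|$ and the spectral vectors $\frac12(1,\mp x_2/|x_2|)$. If $x_2=0$, any unit vector replaces $x_2/|x_2|$. Collecting the blocks gives

$$x=\sum_{i=1}^r\lambda_i(x)e_i(x),\qquad r=2N,$$

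where the $e_i(x)\in\mathcal K$ are orthonormal and sum to $e$. For a scalar function $g$, put $g(x)=\sum_i g(\lambda_i(x))e_i(x)$.

For any $x$ and $z$, the matrix $\pi_{ij}=\langle e_i(x),e_j(z)\rangle$ is doubly stochastic. Hence

$$\begin{aligned}\langle g(x),h(z)\rangle&=\sum_{i,j}\pi_{ij}\,g(\lambda_i(x))\,h(\lambda_j(z)),\\ \|x-z\|^2&=\sum_{i,j}\pi_{ij}\,(\lambda_i(x)-\lambda_j(z))^2.\end{aligned} \tag{3}$$

Now consider a single block, and let $x=\lambda_1e_1+\lambda_2e_2$ with $\lambda_1\le\lambda_2$. Write $y=y_{(1)}e_1+y_{(2)}e_2+y_{(0)}$, where $y_{(0)}\perp e_1,e_2$. Then

$$y\succeq0\iff y_{(1)},y_{(2)}\ge0\ \text{ and }\ \|y_{(0)}\|^2\le2y_{(1)}y_{(2)}. \tag{4}$$

If $g$ is continuously differentiable, the Jacobian of $x\mapsto g(x)$ acts by

$$\nabla g(x)y=g'(\lambda_1)y_{(1)}e_1+g'(\lambda_2)y_{(2)}e_2+\frac{g(\lambda_2)-g(\lambda_1)}{\lambda_2-\lambda_1}\,y_{(0)}. \tag{5}$$

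The quotient is read as $g'(\lambda_1)$ when $\lambda_1=\lambda_2$.

The *support* $p(z)$ of $z\in\mathcal K$ is the sum of those $e_i(z)$ with $\lambda_i(z)>0$.

**Property 2.1.** *Let $p=p(z)$ and $\mathcal K_p=\{x\in\mathcal K:\langle e-p,x\rangle=0\}$. Then $\mathcal K_p$ is the smallest face of $\mathcal K$ containing $z$. It consists of the $x\in\mathcal K$ with $p(x)\preceq p$, and its relative interior consists of those with $p(x)=p$.*

Finally, $g$ is *SOC-concave* on $(0,\infty)$ if $x\mapsto\langle z,g(x)\rangle$ is concave on $\operatorname{int}\mathcal K^l$ for every $l$ and every $z\in\mathcal K^l$.

## 3. Distance-like functions in SOCs

As in [16], $\Phi$ is the class of closed proper convex functions $\phi$ with domain $[0,\infty)$ such that

- (C.1) $\phi$ is strictly convex;
- (C.2) $\phi$ is twice continuously differentiable on $(0,\infty)$, and $\phi''(0+)=+\infty$;
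- (C.3) $\psi(t):=t\phi'(t)-\phi(t)$ is convex on $(0,\infty)$;
- (C.4) $\phi'$ is SOC-concave on $(0,\infty)$.

We call $\phi$ *steep* if $\phi'(0+)=-\infty$. The *entropy kernel* $t\ln t-t+1$ is a steep member of $\Phi$. For $x\in\operatorname{int}\mathcal K$ and $z\in\mathcal K$, the distance in (2) is

$$D(x,z)=\operatorname{tr}\phi(z)+\operatorname{tr}\psi(x)-\langle z,\phi'(x)\rangle. \tag{6}$$

We also use the notation

$$w(t)=t\phi''(t)=\psi'(t),\qquad B(t,s)=\phi(s)-\phi(t)-\phi'(t)(s-t),\qquad H(x)=\nabla\phi'(x).$$

The operator $H(x)$ is symmetric, and it satisfies $H(x)x=w(x)$ and $H(x)e=\phi''(x)$.

Part (b) of the next lemma is a form of a classical property of matrix monotone functions of order two [9].

**Lemma 3.1.** *Let $\phi\in\Phi$.*

(a) *The function $\phi''$ is positive and nonincreasing, and $w$ is nondecreasing. Thus, for $0<t\le s\le R$,*

$$1\le\frac{\phi''(t)}{\phi''(s)}\le\frac st,\qquad 0\le\phi'(s)-\phi'(t)\le w(R)\ln\frac st. \tag{7}$$

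*Moreover, $\psi(0+)=-\phi(0)$ and $B(t,0)=\int_0^tw$.*

(b) *The function $\phi''$ is convex.*

(c) *There is $t_0>0$ such that, whenever $0<t<t+\tau\le t_0$,*

$$[\phi'(t+\tau)-\phi'(t)]^2\le4w(1)\,\tau\,[\phi''(t)-\phi''(t+\tau)].$$

*Proof.* (a) Applying (C.4) to multiples of $e$ shows that $\phi'$ is concave. It is strictly increasing, so $\phi''>0$. Condition (C.3) says that $w$ is nondecreasing. This gives (7). In particular $t\phi'(t)\to0$ as $t\downarrow0$, and the last two assertions follow.

(b) Let $x\in\operatorname{int}\mathcal K^3$ and $y,z\in\mathcal K^3$. The function $s\mapsto\langle z,\phi'(x+sy)\rangle$ is concave on $[0,\infty)$ and bounded below by $\phi'(\lambda_1(x))\operatorname{tr}z$. It is therefore nondecreasing, and so $\langle z,H(x)y\rangle\ge0$.

For $0<t<s$, take $x=(\frac{s+t}2,\frac{s-t}2,0)$, $y=(1,0,1)$ and $z=(1,0,-1)$. By (5),

$$\frac1{s-t}\int_t^s\phi''\le\frac{\phi''(t)+\phi''(s)}2.$$

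If $\phi''$ were not convex, there would be an interval in whose interior it lies strictly above its chord. This contradicts the last inequality.

(c) Put $W=w(1)$, and choose $t_0\le1/2$ with $\phi''(t_0)\ge4W$. For $t\le t_0$, let $h=2W/\phi''(t)\le1/2$. Then $\phi''(t+h)\le W/h=\phi''(t)/2$. By (b), for almost every such $t$,

$$\phi'''(t)\le\frac{\phi''(t+h)-\phi''(t)}h\le-\frac{\phi''(t)^2}{4W}.$$

Integrate this inequality and use $(\int_t^{t+\tau}\phi'')^2\le\tau\int_t^{t+\tau}(\phi'')^2$. ∎

**Lemma 3.2.** *Let $\phi\in\Phi$ and $z\in\mathcal K$.*

(a) *$D(\cdot,z)$ is convex on $\operatorname{int}\mathcal K$, with gradient $H(x)(x-z)$ for the inner product $\langle\cdot,\cdot\rangle$.*

(b) *The level sets of $D(\cdot,z)$ are bounded, and*

$$D(x,z)=\sum_{i,j}\pi_{ij}B(\lambda_i(x),\lambda_j(z)). \tag{8}$$

*If all eigenvalues of $x$ and $z$ are at most $R$, then*

$$D(x,z)\ge\tfrac12\phi''(R)\|x-z\|^2. \tag{9}$$

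(c) *If $\phi$ is steep, $x^k\to\bar x$, and $D(x^k,z)$ is bounded, then $p(z)\preceq p(\bar x)$.*

*Proof.* Part (a) is [16, Proposition 4.1(b), (c)].

(b) Formula (8) follows from (3). Inequality (9) follows from (3), (8) and $B(t,s)\ge\frac12\phi''(R)(s-t)^2$. Since $\partial_tB(t,s)=w(t)(1-s/t)$, we have $B(t,s)\to\infty$ as $t\to\infty$. Each row of $(\pi_{ij})$ has an entry of size at least $1/r$, so (8) bounds the level sets.

(c) Pass to a subsequence along which $e_i(x^k)\to\bar e_i$ and $\lambda_i(x^k)\to\bar\lambda_i$. The limits form a spectral decomposition of $\bar x$. Each term $-\phi'(\lambda_i(x^k))\langle e_i(x^k),z\rangle$ is bounded below, and by (6) their sum is bounded above. Hence $\langle\bar e_i,z\rangle=0$ whenever $\bar\lambda_i=0$. Now apply Property 2.1. ∎

## 4. Properties of shifted distance-like functions

In this section $\phi\in\Phi$ is steep and $X\subseteq\mathcal K$ is nonempty, closed and convex. Let $Px$ be the projection of $x$ onto $X$, and let $d(x)=\|x-Px\|$. Fix $\bar z\in\operatorname{ri}X$ and put $p=p(\bar z)$. The linear function $\langle e-p,\cdot\rangle$ is nonnegative on $X$ and vanishes at $\bar z$, so $X\subseteq\mathcal K_p$.

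Fix also a level set

$$\Omega=\{x\in\operatorname{int}\mathcal K:D(x,\bar z)\le\gamma\}.$$

Choose $R\ge1$ bounding the eigenvalues of all points of $\Omega$ and $P\Omega$. Put

$$X_R=\{z\in X:z\preceq Re\},\qquad W=w(R+1),\qquad x_\tau=x+\tau e.$$

All constants in this section depend only on $\phi$, $\mathcal K$, $X$ and $\Omega$.

**Lemma 4.1.** *There is $\rho>0$ such that the following hold for all $x\in\Omega$ with $d(x)\le\rho$ and all $\tau\in(0,1]$.*

(a) *The point $Px$ has support $p$, and its nonzero eigenvalues are at least $2\rho$.*

(b) *For every $z\in X_R$,*

$$\tau\langle z,x_\tau^{-1}\rangle\le C(\tau+d(x)^2). \tag{10}$$

(c) *We have*

$$D(x_\tau,Px)\le C\big[\langle e-p,x\rangle+\tau+d(x)^2\ln(2/\tau)\big]. \tag{11}$$

*Proof.* (a) Since $Px\in\mathcal K_p$, it suffices to obtain $Px\succeq2\rho p$. If no $\rho$ works, there are $x^k\in\Omega$ with $d(x^k)\le1/k$ and $Px^k\not\succeq(2/k)p$. We may assume that $x^k\to\bar x\in X$. Lemma 3.2(c) and $X\subseteq\mathcal K_p$ give $p(\bar x)=p$. Thus $\bar x-\rho_0p\in\operatorname{ri}\mathcal K_p$ for some $\rho_0>0$. Since $Px^k\to\bar x$ within $\mathcal K_p$, we get $Px^k\succeq\rho_0p$ for large $k$, a contradiction.

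(b) Apply (3) to $x$ and $Px$, and keep only the terms with $\lambda_i(x)\le\rho$ and $\lambda_j(Px)\ge2\rho$. This gives

$$\sum_{i:\ \lambda_i(x)\le\rho}\langle e_i(x),p\rangle\le d(x)^2/\rho^2.$$

Since $z\preceq Rp$,

$$\tau\langle z,x_\tau^{-1}\rangle\le R\sum_i\frac{\tau}{\lambda_i(x)+\tau}\langle e_i(x),p\rangle\le R\Big(\frac{r\tau}\rho+\frac{d(x)^2}{\rho^2}\Big).$$

(c) Let $t\in[\tau,R+1]$. Then $B(t,0)\le Wt$. Next let $s\in[2\rho,R]$. If $t\ge\rho$, then $B(t,s)\le\frac12\phi''(\rho)(s-t)^2$. If $t<\rho$, then (7) gives

$$B(t,s)\le(\phi'(s)-\phi'(t))(s-t)\le W\rho^{-1}\ln(R/\tau)\,(s-t)^2.$$

By (a), (8) and (3), it follows that

$$D(x_\tau,Px)\le W\langle e-p,x_\tau\rangle+C\ln(2/\tau)\,\|x_\tau-Px\|^2.$$

This implies (11), because $\tau^2\ln(2/\tau)\le\tau$. ∎

The next proposition is the key estimate. Its constant does not depend on $\tau$ or on how close $x$ and $y$ are to the boundary.

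**Proposition 4.1.** *There is $\tau_0\in(0,1]$ such that, for all $x,y\in\Omega$ with $d(x)\le\rho$, all $z\in X_R$ and all $\tau\in(0,\tau_0]$,*

$$D(x_\tau,z)+\langle H(x)(y-x),x-z\rangle\le D(y_\tau,z)+C(\tau+d(x)^2), \tag{12}$$

$$D(x_{\tau/2},z)\le D(x_\tau,z)+C(\tau+d(x)^2). \tag{13}$$

*Proof.* Put $M=H(x)-H(x_\tau)$. By Lemma 3.2(a),

$$\begin{aligned}D(y_\tau,z)-D(x_\tau,z)&\ge\langle H(x_\tau)(x_\tau-z),y-x\rangle\\ &=\langle H(x)(y-x),x-z\rangle+T_1-T_2+T_3,\end{aligned}$$

where

$$T_1=\langle w(x_\tau)-w(x),y-x\rangle,\qquad T_2=\langle z,Mx\rangle,\qquad T_3=\langle Mz,y\rangle.$$

By Lemma 3.1(a), $0\le w(t+\tau)-w(t)\le\tau\phi''(t)$. Since $y\in\mathcal K$, this yields

$$T_1\ge-\langle w(x_\tau)-w(x),x\rangle\ge-\tau\operatorname{tr}w(x)\ge-rW\tau.$$

Next, $Mx$ is the spectral function of $x$ associated with

$$t[\phi''(t)-\phi''(t+\tau)]=w(t)-\frac{t}{t+\tau}\,w(t+\tau)\le\frac{W\tau}{t+\tau}.$$

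Hence $T_2\le W\tau\langle z,x_\tau^{-1}\rangle$, which is controlled by (10).

It remains to prove $T_3\ge-C\tau$, and we do so block by block. Put $\tau_0=\frac12\min\{\rho,t_0\}$. In a block where $p$ vanishes, so does $z$. In any other block, the eigenvalues $\lambda_1\le\lambda_2$ of $x$ satisfy $\lambda_2\ge\rho$. This follows from Lemma 4.1(a), because eigenvalues are 1-Lipschitz for $\|\cdot\|$.

Let $m(t)=\phi''(t)-\phi''(t+\tau)\ge0$, and let $m_0$ be the mean of $m$ over $[\lambda_1,\lambda_2]$. Put $\alpha_i=(y_{(i)}z_{(i)})^{1/2}\le R$ for $i=1,2$. By (4) and (5), the block contributes at least

$$m(\lambda_1)\alpha_1^2-2m_0\alpha_1\alpha_2.$$

*Case 1: $\lambda_1\ge\tau_0$.* The function $\phi''$ is Lipschitz on $[\tau_0,R+1]$, so $m_0\le C\tau$. The contribution is at least $-C\tau$.

*Case 2: $\lambda_1<\tau_0$.* Now $\lambda_2-\lambda_1\ge\rho/2$, and therefore

$$0\le m_0\le\frac2\rho\,[\phi'(\lambda_1+\tau)-\phi'(\lambda_1)].$$

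Lemma 3.1(c) gives $m_0^2\le C\tau\,m(\lambda_1)$. Hence $2m_0\alpha_1\alpha_2\le m(\lambda_1)\alpha_1^2+C\tau\alpha_2^2$, and the contribution is again at least $-C\tau$.

This proves (12). Finally, for $s\in[\tau/2,\tau]$,

$$\frac{d}{ds}D(x_s,z)=\operatorname{tr}w(x_s)-\langle z,\phi''(x_s)\rangle\ge-W\langle z,x_s^{-1}\rangle\ge-2W\langle z,x_\tau^{-1}\rangle.$$

Integrating and using (10) gives (13). ∎

## 5. Approximate proximal-like algorithm

Let $f_*$ be the optimal value of (1) and $\mathcal X$ its solution set. The approximate version of (2) introduced in [16] is the following.

**The APM.** *Given $\mu_k>0$, $\epsilon_k\ge0$ and a starting point $\zeta^0$, the points $x^k=A\zeta^k+b$ lie in $\operatorname{int}\mathcal K$ for $k\ge0$, and for $k\ge1$ they satisfy*

$$g^k\in\partial_{\epsilon_k}f(\zeta^k),\qquad\mu_kg^k=2A^Ts^k,\qquad s^k:=H(x^k)(x^{k-1}-x^k). \tag{14}$$

Here $\partial_\epsilon f$ is the $\epsilon$-subdifferential. We put $\delta_k=\mu_k\epsilon_k$ and make the assumptions of [16, Proposition 5.2(b)]:

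- (A1) $\mathcal X\ne\emptyset$, and $A\zeta+b\in\operatorname{int}\mathcal K$ for some $\zeta\in\operatorname{dom}f$.
- (A2) $A$ has rank $m$.
- (A3) $\sum_k\mu_k=\infty$ and $\sum_k\delta_k<\infty$.

The APM is then well defined [16, Lemma 5.2].

By (A2), we may work with $x^k$ in place of $\zeta^k$. Let $F(x)=f(\zeta)-f_*$ if $x=A\zeta+b\in\mathcal K$, and let $F(x)=+\infty$ otherwise. Then $F$ is closed, convex and nonnegative, and its zero set is $X=A\mathcal X+b$. We use $\bar z$, $p$, $P$ and $d$ as in section 4, and write $d_k=d(x^k)$. Up to constant factors, $d_k$ equals $\operatorname{dist}(\zeta^k,\mathcal X)$.

For $z\in\operatorname{dom}F$, relation (14) gives

$$\mu_k[F(x^k)-F(z)]\le\langle s^k,x^k-z\rangle+\delta_k. \tag{15}$$

Combining this with Lemma 3.2(a), we recover [16, Proposition 5.1(a)]:

$$\mu_k[F(x^k)-F(z)]+D(x^k,z)\le D(x^{k-1},z)+\delta_k. \tag{16}$$

In particular, all iterates lie in the set $\Omega$ with $\gamma=D(x^0,\bar z)+\sum_k\delta_k$.

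Parts (a) and (b) below are essentially the result of [16]. We include a proof because the one given there invokes the further condition $\mu_k^{-1}\epsilon_k\sum_{j\le k}\mu_j\to0$.

**Proposition 5.1.** *Let $\phi\in\Phi$, and let* (A1)–(A3) *hold.*

(a) *The sequence $\{x^k\}$ is bounded, $\sum_k\mu_kF(x^k)<\infty$, and $D_\infty(z):=\lim_kD(x^k,z)$ exists for every $z\in X$.*

(b) *Every accumulation point belongs to $X$, and $d_k\to0$.*

(c) *If $\phi$ is steep, every accumulation point has support $p$.*

*Proof.* (a) For $z\in X$, (16) shows that $D(x^k,z)+\sum_{j>k}\delta_j$ decreases by at least $\mu_kF(x^k)$ in step $k$. Boundedness follows from Lemma 3.2(b).

(b) By (a) and (A3), $\liminf F(x^k)=0$. Fix $\eta>0$. For large $l$, let $j(l)$ be the last index $j\le l$ with $F(x^j)\le\eta$. Then $j(l)\to\infty$. Summing (16) with $z=x^{j(l)}$ over $j(l)<k\le l$ yields

$$D(x^l,x^{j(l)})\le\sum_{k>j(l)}\delta_k\to0.$$

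By (9), $\|x^l-x^{j(l)}\|\to0$. Since $F$ is closed, every accumulation point satisfies $F\le\eta$. As $\eta$ is arbitrary, (b) follows.

(c) This follows from (b), Lemma 3.2(c) and $X\subseteq\mathcal K_p$. ∎

We can now prove the main theorem.

**Theorem 5.1.** *Let $\phi\in\Phi$, and let* (A1)–(A3) *hold. Then the sequence $\{\zeta^k\}$ generated by the APM converges to a solution of* (1) *in each of the following cases:*

(i) *$\mathcal K$ has at most one curved factor;*

(ii) *$\phi$ is not steep;*

(iii) *$\sum_k\operatorname{dist}(\zeta^k,\mathcal X)^2<\infty$.*

*Proof.* Let $\bar x$ be an accumulation point, and let $x^k\to\bar x$ along an index set $I$. By (9), $D_\infty(\bar x)=0$ implies that the whole sequence converges to $\bar x$.

In case (ii), $\phi'$ extends continuously to $0$. Hence $D(x^k,\bar x)\to0$ along $I$, and we are done. From now on $\phi$ is steep.

*Case* (i). Let $D_\nu$ be the contribution of block $\nu$ to $D$. Along $I$, we have $D_\nu(x^k_\nu,\bar x_\nu)\to0$ in each of three situations:

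- if $\bar x_\nu$ is interior, by continuity;
- if $\bar x_\nu=0$, because $B(t,0)\to0$ as $t\downarrow0$;
- if $n_\nu=2$, because the spectral vectors can then be kept fixed and $B(t,s)\to0$ as $t\to s\ge0$.

If every block is of one of these types, then $D_\infty(\bar x)=0$. Otherwise exactly one block, say the first, is not. In that block $p$ is a single spectral vector $u$.

Let $\hat x$ be any accumulation point. By Proposition 5.1(c), $\bar x_1=\bar tu$ and $\hat x_1=\hat tu$ with $\bar t,\hat t>0$. For $t>0$,

$$D_1(x_1^k,tu)=\phi(t)+\phi(0)+\operatorname{tr}\psi(x_1^k)-t\langle u,\phi'(x_1^k)\rangle.$$

Along $I$, we have $\operatorname{tr}\psi(x_1^k)\to\psi(\bar t)-\phi(0)$ and $D_1(x_1^k,\bar tu)\to D_\infty(\bar x)$. Taking $t=\bar t$ above, we find

$$\langle u,\phi'(x_1^k)\rangle\to\phi'(\bar t)-D_\infty(\bar x)/\bar t.$$

Taking $t=\hat t$ then gives

$$D_1(x_1^k,\hat tu)\to B(\bar t,\hat t)+\hat t\,D_\infty(\bar x)/\bar t.$$

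Bounding $B(\bar t,\hat t)$ and the remaining blocks from below as in (9), we obtain

$$\frac{D_\infty(\hat x)}{\hat t}\ge\frac{D_\infty(\bar x)}{\bar t}+c\|\hat x-\bar x\|^2.$$

The same inequality holds with the two points interchanged. Adding the two inequalities shows that $\hat x=\bar x$.

*Case* (iii). Let $z\in X_R$ and $V_k(z)=D(x^k+2^{-k}e,z)$. By (15), $\langle s^k,x^k-z\rangle\ge-\delta_k$. For large $k$, apply (13) and then (12), with $x=x^k$, $y=x^{k-1}$ and $\tau=2^{1-k}$. This gives

$$V_k(z)\le V_{k-1}(z)+\delta_k+C(2^{-k}+d_k^2),$$

uniformly in $z$. For large $j$, take $z=Px^j$. We have

$$\langle e-p,x^j\rangle=\langle e-p,x^j-Px^j\rangle\le Cd_j,$$

so (11) yields $V_j(Px^j)\le C(d_j+2^{-j}+jd_j^2)$. Summing the recursion and using (9), we obtain

$$\limsup_{k\to\infty}\|x^k-Px^j\|^2\le C\Big(d_j+2^{-j}+jd_j^2+\sum_{k>j}(\delta_k+d_k^2)\Big).$$

Since $\sum d_j^2<\infty$, we have $\liminf jd_j^2=0$. The right-hand side therefore has lower limit zero as $j\to\infty$. Hence there is only one accumulation point. ∎

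Condition (iii) can be enforced through the parameters.

**Corollary 5.1.** *Let $\phi\in\Phi$, let $\mathcal K$ be any product of SOCs, and let* (A1)–(A3) *hold.*

(a) *There is a sequence $\{\bar\mu_k\}$, depending only on problem* (1)*, such that the APM converges whenever $\mu_k\ge\bar\mu_k$ for all large $k$.*

(b) *Suppose that on each bounded set $F\ge\kappa d^q$ for some $\kappa>0$. The APM converges if $q=2$ and $\inf\mu_k>0$, or if $q>2$ and $\sum\mu_k^{-2/(q-2)}<\infty$.*

(c) *Let $\mu_k\ge c\varrho^k$ with $\varrho>1$. The APM converges if on each bounded set $F\ge\kappa\exp(-d^{-\beta})$ for some $\kappa>0$ and $\beta\in(0,2)$. This holds for every semialgebraic $f$.*

*Proof.* In each case we deduce $\sum d_k^2<\infty$ from $\sum\mu_kF(x^k)<\infty$.

(a) Since $F$ is closed,

$$\gamma_k=\inf\{F(x):\|x\|\le k,\ d(x)\ge1/k\}\in(0,+\infty].$$

Put $\bar\mu_k=\max\{1,1/\gamma_k\}$. For large $k$ we have $F(x^k)<\gamma_k$ and $\|x^k\|\le k$, so $d_k<1/k$.

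(b) We have $\sum\mu_kd_k^q<\infty$. For $q=2$ this suffices. For $q>2$, apply Hölder's inequality to $d_k^2=(\mu_kd_k^q)^{2/q}\mu_k^{-2/q}$.

(c) We have $\exp(-d_k^{-\beta})\le C\varrho^{-k}$, so $d_k^2=O(k^{-2/\beta})$. Now let $f$ be semialgebraic and $R'>0$. The function

$$t\mapsto\min\big\{1,\ \inf\{F(x):\|x\|\le R',\ d(x)\ge t\}\big\}$$

is positive, nondecreasing and semialgebraic on $(0,\infty)$. It is therefore bounded below by a power of $t$ near zero [4, §2.6], and the condition holds with $\beta=1$. ∎

We turn to the rate of convergence. The growth condition we need is that, for each bounded subset of $\mathcal K$, there is $\kappa>0$ such that on this set

$$F(x)\ge\kappa\big(d(x)^2+\langle e-p,x\rangle\big). \tag{17}$$

*Remark* 5.1. Condition (17) holds when $f$ is linear and strict complementarity holds. This means that there are $z^*\in X$ and $s^*\in\mathcal K$ with

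$$\nabla f=2A^Ts^*,\qquad\langle s^*,z^*\rangle=0,\qquad s^*+z^*\in\operatorname{int}\mathcal K.$$

The argument is the familiar one for linear matrix inequalities [19]. Let $\mathcal L=A\mathbb R^m+b$. Then $F=\langle s^*,\cdot\rangle$ on $\mathcal L\cap\mathcal K$, and $p(s^*)=e-p(z^*)$. It follows that $p=p(z^*)$, that $X=\mathcal L\cap\mathcal K_p$, and that $F\ge c\langle e-p,\cdot\rangle$.

By (4), $\operatorname{dist}(x,\mathcal K_p)^2\le C\langle e-p,x\rangle$ on bounded subsets of $\mathcal K$. Finally, the affine space $\mathcal L$ meets $\operatorname{ri}\mathcal K_p$. By bounded linear regularity [3], $d(x)\le C\operatorname{dist}(x,\mathcal K_p)$ on bounded subsets of $\mathcal L$.

**Theorem 5.2.** *Let $\phi\in\Phi$ be steep, and let* (A1)*,* (A2) *and* (17) *hold. Given $\zeta^0$ and $\bar\delta\ge0$, there is $\bar\mu>0$ with the following property. If $\mu_k\ge\bar\mu$ and $\delta_k\le\bar\delta\exp(-\sqrt k)$ for all $k$, then $\zeta^k$ converges to some $\zeta^*\in\mathcal X$, and*

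$$f(\zeta^k)-f_*+|\zeta^k-\zeta^*|\le C\exp(-c\sqrt k)\qquad(k\ge1).$$

*Proof.* Take $\Omega$ with $\gamma=D(x^0,\bar z)+\bar\delta\sum_k\exp(-\sqrt k)$. This set contains all iterates and does not depend on $\{\mu_k\}$. Let $C_1$ be the constant in (12), let $\kappa$ be the constant in (17) for $\Omega$, and put $\bar\mu=1+C_1/\kappa$.

Fix a large $j$, and set $\tau=\exp(-\sqrt j)$ and $L=\ln(2/\tau)$. For $k>j$ we have $\delta_k\le\bar\delta\tau$ and $C_1d_k^2\le(\mu_k-1)F(x^k)$. Thus (12) and (15) give

$$F(x^k)+D(x^k_\tau,z)\le D(x^{k-1}_\tau,z)+C\tau\qquad(z\in X_R). \tag{18}$$

Let $v_k=\min_{z\in X_R}D(x^k_\tau,z)$. By (11), we have $v_j\le CL$. By (11) and (17), we have $v_k\le C_2(LF(x^k)+\tau)$ for $k>j$. Hence (18) implies

$$\Big(1+\frac1{C_2L}\Big)v_k\le v_{k-1}+C\tau.$$

For $k\ge2j$, iterating this inequality yields

$$v_k\le CL\Big(1+\frac1{C_2L}\Big)^{-j}+CL\tau\le C\exp(-c\sqrt j).$$

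Given a large $l$, take $j=\lfloor(l-1)/2\rfloor$. Apply (18) with $k=l$ and with $z$ attaining $v_{l-1}$. This bounds each of $F(x^l)$, $D(x^l_\tau,z)$ and $D(x^{l-1}_\tau,z)$ by $C\exp(-c\sqrt l)$. By (9), $\|x^l-x^{l-1}\|$ obeys a bound of the same form. Summing over $l>k$ and decreasing $c$ completes the proof. ∎

## 6. Sharpness of the results

The examples are built in $\mathcal K^3$. Put

$$u(\theta)=\tfrac12(1,\cos2\theta,\sin2\theta),\qquad v(\theta)=e-u(\theta),\qquad\dot u(\theta)=(0,-\sin2\theta,\cos2\theta).$$

These vectors are orthogonal, and

$$u(\theta+\omega)=\cos^2\omega\,u(\theta)+\sin^2\omega\,v(\theta)+\sin\omega\cos\omega\,\dot u(\theta). \tag{19}$$

If $x=tu(\theta)+\lambda v(\theta)\in\operatorname{int}\mathcal K^3$, then by (5) the three vectors are eigenvectors of $H(x)$ with positive eigenvalues.

*Example* 6.1. Take the entropy kernel, $\mathcal K=\mathcal K^3$, $A=I$, $b=0$ and

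$$f(x)=\langle v(0),x\rangle=x_1-x_2.$$

Strict complementarity holds with $s^*=v(0)$ and $z^*=u(0)$. Let $\xi_k$ be the third coordinate of $x^k$, and suppose that $\xi_0\ne0$. Use exact steps with a constant parameter $\mu\ge\bar\mu$. We claim that, for large $k$,

$$\exp(-C\sqrt k)\le f(x^k)\le\exp(-c\sqrt k).$$

The upper bound is Theorem 5.2. For the lower bound, write $x^k=tu(\theta)+\lambda v(\theta)$ with $t\ge\lambda$. By (14), $x^{k-1}-x^k=\mu H(x^k)^{-1}v(0)$. If $t=\lambda$, this gives $\xi_{k-1}=\xi_k=0$. If $t>\lambda$, then (5) and (19) give

$$\xi_{k-1}=\xi_k\Big[1+\mu\,\frac{t\sin^2\theta-\lambda\cos^2\theta}{t-\lambda}+\mu\,\frac{\cos2\theta}{\ln(t/\lambda)}\Big].$$

In particular, $\xi_k\neq0$ for all $k$.

By Proposition 5.1(c), $t$ tends to a positive limit. Moreover,

$$\lambda\le t\sin^2\theta+\lambda\cos^2\theta=f(x^k)\le C\exp(-c\sqrt k).$$

The bracket above is therefore $1+O(k^{-1/2})$, and so $|\xi_k|\ge c\exp(-C\sqrt k)$. Finally, $x^k\in\mathcal K^3$ implies $f(x^k)\ge\xi_k^2/(x_1^k+x_2^k)$, which proves the claim.

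The next theorem is the converse of cases (i) and (ii) of Theorem 5.1. We first construct the iterates and then fit an objective to them. This general strategy is in the spirit of Bolte and Pauwels [5].

**Theorem 6.1.** *Let $\phi\in\Phi$ be steep, let $\mathcal K$ have at least two curved factors, and take $A=I$ and $b=0$. Let $\{\hat\mu_k\}$ be any positive sequence. Then there are a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$, a starting point, and parameters $\mu_k\ge\max\{1,\hat\mu_k\}$ such that* (A1)–(A3) *hold with $\epsilon_k=0$, but the sequence generated by the APM does not converge.*

*For the entropy kernel, this sequence also satisfies $\sum_k\operatorname{dist}(\zeta^k,\mathcal X)^q<\infty$ for every $q>2$.*

*Proof.* It suffices to treat $\mathcal K^3\times\mathcal K^3$. In general, we use the first three coordinates of two curved factors, set their other coordinates to zero, and keep all remaining blocks equal to $e$.

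Put $\beta=\psi(2)-\psi(1)$ and $\Psi=(\psi-\psi(1))/\beta$. This is an increasing diffeomorphism of $[1,2]$ onto $[0,1]$. Define

$$\theta_j=2^{-j^2},\qquad L_j=\tfrac14-2^{-j},\qquad U_j=\tfrac34+2^{1-j},\qquad h_j=u(\theta_j)-\cot^2\theta_j\,v(\theta_j).$$

All constants below depend only on $\phi$. We consider $j\ge J$, where $J$ is sufficiently large.

Since $\phi$ is steep, we may define $\underline\lambda_j>0$ by

$$\phi'(\underline\lambda_j)=\phi'(4\theta_j^2)-\cot^2\theta_j\,[\phi'(2)-\phi'(1)+1].$$

Put

$$w_j=\min\{1,w(\underline\lambda_j/2)\},\qquad M_j=\max_{J\le i\le j}\big\lceil4^i/(\theta_i^2w_i)\big\rceil.$$

*Step 1. Finite paths in one cone.* Path $j$ consists of points $tu(\theta_j)+\lambda v(\theta_j)$. It starts at $(t,\lambda)=(t_j^0,4\theta_j^2)$, where $t_j^0$ is specified in Step 2 and satisfies

$$L_{j-1}-4^{-j}\le\Psi(t_j^0)\le L_{j-1}.$$

The path first *rises*: $\Psi(t)$ increases to $U_j$ in $M_j$ equal steps. It then *falls*: $\Psi(t)$ decreases to $L_{j+1}$ in $M_{j+1}$ equal steps.

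In a step from $(t^-,\lambda^-)$ to $(t,\lambda)$, put $a=\phi''(t)(t^--t)$ and $\chi=a\cot^2\theta_j$. We choose $\lambda$ so that

$$\phi''(\lambda)(\lambda-\lambda^-)=\chi. \tag{20}$$

For the corresponding points $y^-$ and $y$, this gives $H(y)(y^--y)=a\,h_j$.

We show by induction that (20) can be solved and that $\lambda\ge\underline\lambda_j$ along the path. Suppose that $\lambda^-\ge\underline\lambda_j$. We have

$$|\chi|\le C/(\theta_j^2M_j)\le w_j/2.$$

The left side of (20) equals $w(\lambda)(1-\lambda^-/\lambda)$. It is at most $-w_j$ at $\lambda^-/2$ and at least $w_j/2$ at $2\lambda^-$. Thus (20) has a solution between these two points, and this solution satisfies $|\lambda-\lambda^-|/\lambda\le|\chi|/w_j$. The mean value theorem and (7) give

$$|\phi'(\lambda)-\phi'(\lambda^-)-\chi|\le2\chi^2/w_j,\qquad|\phi'(t)-\phi'(t^-)+a|\le Ca^2.$$

Consequently the quantity

$$E=\phi'(t)+\tan^2\theta_j\,\phi'(\lambda)$$

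changes by at most $Ca^2/(\theta_j^2w_j)$ in this step. The sum of $a^2$ over the path is at most $C/M_j$. Hence $E$ stays within $C4^{-j}\le1$ of its initial value. Since $t,t_j^0\in[1,2]$, this implies $\lambda\ge\underline\lambda_j$ and closes the induction.

By (20), $\lambda$ strictly decreases during the rise and strictly increases during the fall. At the top and throughout the fall we have $\Psi(t)\ge L_{j+1}\ge\Psi(t_j^0)+2^{-j}$. The bound on $E$ then gives

$$\phi'(4\theta_j^2)-\phi'(\lambda)\ge c\,2^{-j}\theta_j^{-2}.$$

By (7), $\lambda\le4\theta_j^2\exp(-c2^{-j}\theta_j^{-2})$. Thus

$$\lambda\le4^{-j}\theta_j^2\quad\text{at the top and throughout the fall.} \tag{21}$$

In particular, $\lambda<4\theta_j^2$ at all points of the path after the first.

*Step 2. The sequence.* For $j=J$ and $j=J+1$, let $\Psi(t_j^0)=L_{j-1}$. If $y$ is the last point of path $j$, put

$$t_{j+2}^0=\langle u(\theta_{j+2}),y\rangle.$$

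By (19), this number lies below the larger eigenvalue of $y$ by at most $2\theta_j^2$. It therefore satisfies the requirement of Step 1.

Place the even paths in one block and the odd paths in the other. Let $x^0$ consist of the top point of path $J$ and the first point of path $J+1$. For $j=J+1,J+2,\dots$, perform the following two operations.

- *Phase $j$.* During $M_j$ iterations, path $j-1$ falls while path $j$ rises.
- *Switch $j$.* In one iteration, replace the last point of path $j-1$ by the first point of path $j+1$. The other block is unchanged.

This defines a sequence $\{x^k\}\subset\operatorname{int}\mathcal K$. In each block, the value of $\Psi$ at the larger eigenvalue has both $1/4$ and $3/4$ as accumulation points. Hence $\{x^k\}$ does not converge.

*Step 3. Separation.* Let $s^k=H(x^k)(x^{k-1}-x^k)$ and

$$Z=\{(t_1u(0),t_2u(0)):t_1,t_2\in[1,2]\}.$$

We claim that for each $k\ge1$ there is $\eta_k>0$ such that

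$$\langle s^k,z-x^k\rangle\le-\eta_k\qquad\text{for all }z\in Z\cup\{x^l:l>k\}. \tag{22}$$

We regard the blocks of points of $Z$ as lying on a final path with $\theta=\lambda=0$.

On path $i$ we have $\langle h_i,y\rangle=t-\lambda\cot^2\theta_i\le t$. This quantity strictly increases during the rise and strictly decreases during the fall. By (21), it equals $t+O(4^{-i})$ at the top and throughout the fall.

A point $y$ on a later path in the same block has $0\le\theta\le\theta_{i+2}$ and $\lambda\le4\theta_{i+2}^2$. Since $h_i=e-v(\theta_i)/\sin^2\theta_i$, such a point satisfies

$$\langle h_i,y\rangle=t+\lambda-\frac{t\sin^2(\theta_i-\theta)+\lambda\cos^2(\theta_i-\theta)}{\sin^2\theta_i}=O(\theta_{i+2}/\theta_i)=O(4^{-i}).$$

*Iterations in phase $j$.* List the falling block first. Write $x^k=(y,y')$, and let $t$ and $t'$ be the larger eigenvalues of $y$ and $y'$. Then $s^k=(a\,h_{j-1},-a'h_j)$ with $a,a'>0$, and

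$$\langle s^k,z-x^k\rangle=a\langle h_{j-1},z_1-y\rangle-a'\langle h_j,z_2-y'\rangle.$$

For the finitely many later points of the same phase, both terms are negative.

For every other $z$ in (22), the block $z_1$ lies on a path later than path $j-1$. The block $z_2$ lies at the top of path $j$, on its fall, or on a later path. The preceding estimates give, uniformly in such $z$,

$$\langle s^k,z-x^k\rangle\le-at+a't'+O(4^{-j}/M_j).$$

Now $at=w(t)|t-t^-|$. Since $w=\beta\Psi'$ is positive and Lipschitz on $[1,2]$, this equals $\beta|\Psi(t)-\Psi(t^-)|(1+O(1/M_j))$. The same holds for $a't'$. Comparing the total fall $U_{j-1}-L_j$ with the total rise $U_j-\Psi(t_j^0)$, we obtain

$$at=\frac\beta{M_j}\Big(\frac12+5\cdot2^{-j}+O(4^{-j})\Big),\qquad a't'=\frac\beta{M_j}\Big(\frac12+4\cdot2^{-j}+O(4^{-j})\Big).$$

Hence $\langle s^k,z-x^k\rangle\le-\beta2^{-j-1}/M_j$ for these $z$, and (22) holds.

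*Switch $j$.* Put $\theta=\theta_{j+1}$ and $\omega=\theta_{j-1}-\theta$. The changing block, listed first, moves from

$$y=tu(\theta_{j-1})+\lambda v(\theta_{j-1})\quad\text{to}\quad y^+=t_{j+1}^0u(\theta)+4\theta^2v(\theta).$$

By (19) and the choice of $t_{j+1}^0$,

$$y-y^+=(t\sin^2\omega+\lambda\cos^2\omega-4\theta^2)\,v(\theta)+(t-\lambda)\sin\omega\cos\omega\,\dot u(\theta).$$

Both coefficients are positive. Therefore $s^k=(b_1v(\theta)+b_2\dot u(\theta),\,0)$ with $b_1,b_2>0$.

For every $z$ in (22), the angle of $z_1$ lies in $[0,\theta]$. By (19), $\langle\dot u(\theta),z_1-y^+\rangle\le0$. At the finitely many subsequent points of path $j+1$, we have $\langle v(\theta),z_1\rangle<4\theta^2$ by Step 1. On later paths,

$$\langle v(\theta),z_1\rangle\le2\theta^2+4\theta_{j+3}^2\le3\theta^2.$$

Since $\langle v(\theta),y^+\rangle=4\theta^2$, (22) holds in this case as well.

*Step 4. The objective.* Define the affine functions

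$$\ell_k(z)=\alpha_k\big(\eta_k+\langle s^k,z-x^k\rangle\big).$$

Choose the numbers $\alpha_k>0$ successively, so small that

$$\alpha_k\|s^k\|\le1,\qquad\alpha_k^{-1}\ge\max\{1,\hat\mu_k\},\qquad\ell_k(x^l)\le\alpha_l\eta_l\quad(1\le l<k).$$

Put $f=\max\{0,\sup_k\ell_k\}$. By (22), $f$ vanishes on $Z$. Hence $f$ is finite, convex and Lipschitz, with $f_*=0$ and $Z\subseteq\mathcal X$.

Again by (22), $\ell_l(x^k)\le0$ for $l<k$. By the choice of the $\alpha_l$, we have $\ell_l(x^k)\le\alpha_k\eta_k$ for $l>k$. Therefore $f(x^k)=\ell_k(x^k)$, and so $2\alpha_ks^k\in\partial f(x^k)$. Thus (14) holds with $\mu_k=1/\alpha_k$ and $\epsilon_k=0$.

For the entropy kernel, $w\equiv1$ and $M_j=4^j\theta_j^{-2}$. During phase $j$ and switch $j$ we have $\operatorname{dist}(x^k,Z)\le C\theta_{j-1}$. Consequently, for $q>2$,

$$\sum_k\operatorname{dist}(x^k,\mathcal X)^q\le C\sum_j2^{\,2j+2j^2-q(j-1)^2}<\infty.\qquad∎$$

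*Remark* 6.1. Theorem 6.1 shows that, for a steep kernel and two curved factors, the lower bounds in Corollary 5.1(a) cannot be chosen independently of the problem.

## 7. Conclusions

Under the hypotheses of Pan and Chen, we have identified the products of SOCs and the kernels in $\Phi$ for which the APM always converges. In the remaining cases, convergence still follows from square summability of the distances to the solution set, which suitable parameters guarantee. For strictly complementary linear objectives, steep kernels, large parameters and rapidly decreasing errors, the rate is $O(\exp(-c\sqrt k))$. The order $\sqrt k$ is exact for the entropy kernel.

Two questions are left open. The parameters in Theorem 6.1 are constructed together with the objective, and we have not shown divergence with constant parameters. We also do not know whether the threshold $\bar\mu$ in Theorem 5.2 is necessary.

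## Appendix A. Symmetric cones

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra of rank $r$, with the trace inner product. Define $D$ by (6), and define the APM by (14) with $2A^T$ replaced by the adjoint of $A$. Suppose that $\phi\in\Phi$ and that $\phi''$ is a Stieltjes function, that is,

$$\phi''(t)=a+\int_0^\infty\frac{\vartheta(s)}{(t+s)^2}\,ds,$$

where $a\ge0$ and $\vartheta$ is nonnegative and nondecreasing. The four kernels in [16, Examples 3.1–3.4] have this form, because their second derivatives are nonnegative combinations of $(1+t)^{-1}$ and powers $t^{-\alpha}$ with $0\le\alpha\le1$.

**Proposition A.1.** *In this setting, cases* (ii) *and* (iii) *of Theorem 5.1, Corollary 5.1 and Theorem 5.2 remain valid for every sequence satisfying the APM relations.*

*Proof.* The spectral decomposition, the compactness of the set of Jordan frames, formula (3) and Property 2.1 hold in every Euclidean Jordan algebra [11]. So do the identities $\nabla\operatorname{tr}g(x)=g'(x)$, $\nabla g(x)e=g'(x)$ and $\nabla g(x)x=x\circ g'(x)$, and the symmetry of $\nabla g(x)$ [20]. The proofs of the listed results use further properties of SOCs in only two places: the convexity of $D(\cdot,z)$ and the lower bound on $T_3$.

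Let $Q$ be the quadratic representation. For invertible $y$, the map $Q(y)$ preserves $\mathcal K$. The derivative of $x\mapsto x^{-1}$ is $-Q(x^{-1})$. Its second derivative at $x\in\operatorname{int}\mathcal K$ in the direction $h$ is

$$2Q(x^{-1/2})\big(Q(x^{-1/2})h\big)^2\in\mathcal K.$$

Hence $\langle z,x^{-1}\rangle$ is convex in $x$ for every $z\in\mathcal K$. The representation

$$\phi'(t)=\phi'(1)+a(t-1)+\int_0^\infty\Big(\frac1{1+s}-\frac1{t+s}\Big)\vartheta(s)\,ds$$

then shows that $\langle z,\phi'(x)\rangle$ is concave. By (3) and (C.3), $\operatorname{tr}\psi(x)$ lies above its tangent planes, so it is convex. Thus $D(\cdot,z)$ is convex.

Finally, extend $\vartheta$ by zero to negative arguments. The same representation gives

$$H(x)-H(x_\tau)=\int_0^\infty Q(x_s^{-1})\,[\vartheta(s)-\vartheta(s-\tau)]\,ds.$$

This operator maps $\mathcal K$ into $\mathcal K$, and therefore $T_3\ge0$. ∎
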